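# A Sharp Regularity Threshold for Uniform Convergence of $l^q$-Coefficient Regularized Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Error bounds for kernel regression with an $l^q$ coefficient penalty are usually mean square bounds. We determine when they can be strengthened to uniform convergence. Let $r$ be the order of the source condition and $r_q=q/(3q-2)$. For $1\le q\le2$ and $r\ge r_q$, a suitably tuned estimator converges uniformly on the support of the limit marginal. This holds for Hölder kernels and targets, bounded outputs, and polynomially $\beta$-mixing samples with exponentially converging marginals. For $q<2$ the threshold is sharp for every nondegenerate $C^2$ kernel on a cube of dimension at least two, including the Gaussian kernel. If $r<r_q$, then for each prescribed sequence of normalized parameters tending to zero, there is a fixed distribution under which the estimators are almost surely unbounded. For a specially constructed smooth kernel, even a data dependent parameter cannot restore uniform convergence. For $r_q<r\le1$ we also derive uniform learning rates. For $q<2$ and the nondegenerate kernels above, their exponent is sharp if the kernel is $C^\infty$ or the mixing exponent is at most one.

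**INDEX TERMS** Coefficient-based regularization, lower bound, mixing sequence, source condition, uniform convergence.

## I. INTRODUCTION

A regression estimate is often used at inputs whose distribution differs from that of the training inputs. A mean square bound refers to one input distribution, while a uniform bound covers all of them. In this paper we study when coefficient-based regularization admits a bound of the second kind.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. Given a sample $z=\{(x_i,y_i)\}_{i=1}^m$, $1\le q\le2$ and $\eta>0$, the estimator is $f_{z,\eta}=\sum_i\alpha_i^zK_{x_i}$, where

$$\alpha^z\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{k=1}^m\Big(\sum_{i=1}^m\alpha_iK(x_i,x_k)-y_k\Big)^2+\eta\sum_{i=1}^m|\alpha_i|^q\Big\}.\tag{1}$$

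The fitted values are unique by strict convexity, and they determine $f_{z,\eta}$. We call $\lambda=\eta m^{1-q}$ the normalized parameter. A point mass marginal shows that $\lambda\to0$ is necessary for consistency.

Guo, Ye and Cai [1] analyzed (1) in the following setting, whose drift condition comes from Smale and Zhou [2].

*Definition 1:* Let $\sigma_i^j$ be the $\sigma$-algebra generated by $z_i,\dots,z_j$. The sample is polynomially $\beta$-mixing with exponent $\gamma>0$ if

$$\beta(k):=\sup_j\mathbb E\sup_{E\in\sigma_{j+k}^\infty}|P(E|\sigma_1^j)-P(E)|\le\beta_0k^{-\gamma},\qquad k\ge1.\tag{2}$$

The value $\gamma=\infty$ stands for independence.

*Definition 2:* Suppose $x_i$ has law $\rho_X^{(i)}$, and $y_i$ given $x_i$ has law $\rho(\cdot|x_i)$. The marginals converge exponentially if, for some $0<s\le1$ and $0<\omega<1$,

$$\Big|\int f\,d\rho_X^{(i)}-\int f\,d\rho_X\Big|\le C\omega^i\|f\|_{C^s(X)},\qquad f\in C^s(X).\tag{3}$$

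Theorem 7 of [1] bounds the $L^2_{\rho_X}$ error of $\pi_M(f_{z,\eta})$, the truncation of $f_{z,\eta}$ to $[-M,M]$. Its proof controls the drift through the estimate $\|f_{z,\eta}\|_K\le\kappa(M^2/\lambda)^{1/q}$, see [1, (32)], which diverges as $\lambda\to0$. We ask whether this estimate can be replaced by a constant, and whether the convergence is uniform. For $q<2$ and the kernels of Definition 3 below, both improvements are possible exactly when the regularity order of $f_\rho$ is at least

$$r_q=\frac{q}{3q-2}.$$

In particular, $f_\rho\in\mathcal H_K$ does not suffice for any $q<2$.

Mean square rates for coefficient penalties have been studied extensively, see [3]–[6]. Lin, Zeng, Fang and Xu [7] obtained almost optimal rates, independent of $q$, for Gaussian kernels with tuned width. Stronger norms are well understood for kernel ridge regression, see Smale and Zhou [8] and Fischer and Steinwart [9]. Those analyses use the linearity of the estimator, as does the operator approach of Sun and Wu [10] to $q=2$. Yang [11] proved inconsistency in Sobolev norms for unregularized interpolation. We know of no earlier threshold or sharp rate for uniform convergence of (1) with $q<2$.

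Our examples rest on the fact that an additional center can make a representation cheaper. This effect underlies the Lebesgue constant criteria of Song, Zhang and Hickernell [12] and Wang, Song and Zhang [13], and the irrepresentable condition of Zhao and Yu [14]. We quantify the damage it does when the additional center is rarely sampled. The upper bound uses a comparison function in the sample dependent space, in the spirit of [3] and [5].

Section II states the results. Sections III and IV prove the upper bounds, Sections V and VI prove the lower bounds, and Section VII concludes.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

Let $L_Kf=\int f(x)K_x\,d\rho_X(x)$, regarded as an operator on $L^2_{\rho_X}$ or on $\mathcal H_K$. By the *standard conditions of order $r$* we mean (2), (3) and

$$|y|\le M,\quad \|K_x-K_u\|_K\le\kappa_sd(x,u)^s,\quad f_\rho\in C^s(X),\quad f_\rho=L_K^rg_\rho\ \text{ with } g_\rho\in L^2_{\rho_X}.$$

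In [1] the condition $f_\rho\in C^s(X)$ is derived from Hölder continuity of $x\mapsto\rho(\cdot|x)$. All our examples have this stronger property too.

For $r\ge1/2$, the function $f_\rho$ agrees on $\operatorname{supp}\rho_X$ with a unique $f_H\in\mathcal H_K$ of minimal norm. In our examples $f_H=f_\rho$ on all of $X$.

A capacity condition enters only the rates. We use it in the form

$$\operatorname{Tr}\big(L_K(L_K+w)^{-1}\big)\le c_pw^{-p/2},\qquad 0<w\le1.\tag{4}$$

It always holds with $p=2$. For a $C^\infty$ kernel on a cube it holds for every $p>0$, uniformly in $\rho_X$. Indeed, piecewise Taylor approximation of the unit ball of $\mathcal H_K$ shows that the eigenvalues decay faster than any power.

For $0\le p\le2$ put

$$\tau=\min\Big\{1,\frac{2\gamma}{\gamma+1}\Big\},\qquad b_p=1-\Big(1-\frac p2\Big)\Big(1-\frac1\gamma\Big)_+,\qquad\theta_p=\frac{\tau(r-r_q)}{r+b_pr_q}.$$

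*Definition 3:* A Mercer kernel $K\in C^2(X\times X)$ on $X=[0,1]^d$, $d\ge2$, is *nondegenerate* if, for every finite set $F$ and every interior point $x_0\in F$, the functions $K_u$ $(u\in F)$, $\partial_1K_{x_0}$, $\partial_2K_{x_0}$ are linearly independent. The derivatives are those of the $C^1$ map $x\mapsto K_x\in\mathcal H_K$.

*Example 4:* A translation invariant $C^2$ kernel with positive spectral density is nondegenerate. The squared norm of a nontrivial linear combination is the integral, against that density, of the squared modulus of a nonzero exponential polynomial. This covers Gaussian kernels, inverse multiquadrics, and Matérn kernels of smoothness greater than one.

**Theorem 5:** Let $1\le q\le2$ and assume the standard conditions of order $r$.

(i) If $r\ge r_q$ and $\lambda=(\log m)^{-q}$, then $\|f_{z,\eta}\|_K$ is bounded in probability, and $\sup_{\operatorname{supp}\rho_X}|f_{z,\eta}-f_\rho|\to0$ in probability.

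(ii) If $r_q<r\le1$ and (4) holds with $0<p\le2$, there is a choice $\eta=\eta(m)$ such that, for $0<\delta<1$ and $m\ge m_0$, with confidence $1-\delta$,

$$\|f_{z,\eta}-f_H\|_\infty^2\le\kappa^2\|f_{z,\eta}-f_H\|_K^2\le Cm^{-\theta_p}.$$

For $\gamma=1$, replace $m$ by $m/\log m$ in this bound. The constants $C$ and $m_0$ depend only on $\delta$, $q$ and the constants in the assumptions.

The threshold cannot be lowered, even for independent and identically distributed samples.

**Theorem 6:** Let $K$ be nondegenerate, $1\le q<2$ and $0<r<r_q$. Let $\eta_m>0$ be any sequence with $\eta_mm^{1-q}\to0$. There is a distribution $\rho$ satisfying the standard conditions of order $r$, with $\operatorname{supp}\rho_X=X$, $f_\rho\in\mathcal H_K$, $|f_\rho|\le1$ and $|y|\le2$, such that for i.i.d. samples

$$\limsup_{m\to\infty}\|f_{z,\eta_m}\|_\infty=\infty\quad\text{almost surely}.$$

Consequently $\limsup_m\|\pi_M(f_{z,\eta_m})-f_\rho\|_\infty\ge1$ almost surely, for every $M\ge2$.

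Above the threshold we have the following lower bound.

**Theorem 7:** Let $K$ be nondegenerate, $1<q<2$, $r_q<r\le1$ and $0<\gamma\le\infty$. There is $c>0$ such that, for every large $m$ and every $\eta>0$, some identically distributed process satisfies

$$P\big\{\|f_{z,\eta}-f_\rho\|_\infty^2\ge c\,m^{-\theta_0}\big\}\ge c.$$

The process obeys the standard conditions of order $r$, with constants independent of $m$ and $\eta$.

For $\gamma\le1$ we have $\theta_p=\theta_0$. Theorems 5 and 7 therefore match up to constants when $\gamma<1$, and up to a logarithm when $\gamma=1$. For nondegenerate $C^\infty$ kernels, letting $p\to0$ shows that $\theta_0$ is the supremum of the attainable worst case exponents for every $\gamma$.

The last result shows that the failure below $r_q$ cannot in general be repaired by tuning.

**Theorem 8:** Let $1\le q<2$ and $0<r<r_q$. There are a $C^\infty$ Mercer kernel on $[0,1]$, a distribution satisfying the standard conditions of order $r$ with $M=1$, and $c>0$, such that for i.i.d. samples

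$$P\Big\{\inf_{\eta>0}\ \sup_{\operatorname{supp}\rho_X}|\pi_1(f_{z,\eta})-f_\rho|\ge c\Big\}\to1.$$

The same holds without truncation.

We use the notation

$$\nu=\frac1q-\frac12,\qquad a=\frac r{r_q}=2r(1-\nu),\qquad v=\lambda^{1/q}.$$

For $g\in\mathbb R^m$ let $|g|_t=(m^{-1}\sum_i|g_i|^t)^{1/t}$. For a function, $|f|_t$ refers to its values at the $x_i$. If $f=m^{-1}\sum_ig_iK_{x_i}$, the penalty in (1) equals $\lambda|g|_q^q$. Put $L_{\mathbf x}f=m^{-1}\sum_if(x_i)K_{x_i}$ and $\xi_i=y_i-f_\rho(x_i)$.

For $0<\mu\le1$, let $f_\mu$ be the projection of $f_H$ onto the eigenspaces of $L_K$ with eigenvalue at least $\mu$. Set $f_0=L_{\mathbf x}(L_{\mathbf x}+\mu)^{-1}f_\mu$. We decompose

$$f_{z,\eta}-f_H=(f_{z,\eta}-f_0)+(f_0-f_\mu)+(f_\mu-f_H).\tag{5}$$

The last two terms are the hypothesis error and the approximation error. The threshold $r_q$ arises from the first.

## III. ESTIMATES FOR THE SAMPLE AND DRIFT ERROR

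In Sections III and IV, the constants in $\lesssim$ may depend on $\delta$, $q$ and the constants in the assumptions.

We use Berbee's coupling [15], in the blockwise manner of Yu [16]. Suppose each of $n$ random elements of Polish spaces has $\beta$-dependence at most $\beta$ on its predecessors. Then there are independent elements with the same individual laws that coincide with them outside an event of probability at most $(n-1)\beta$.

*Lemma 9:* Let $\zeta_i$ be centered Hilbert space valued functions of $z_i$, with $\|\zeta_i\|\le1$ and $m^{-1}\sum_i\mathbb E\|\zeta_i\|^2\le e\le1$. With confidence $1-\delta$,

$$\Big\|\frac1m\sum_i\zeta_i\Big\|^2\lesssim\begin{cases}e^{1-1/\gamma}/m,&\gamma>1,\\(\log m)/m,&\gamma=1,\\m^{-\tau},&\gamma<1.\end{cases}$$

*Proof:* For $i\ne j$, the quantity $|\mathbb E\langle\zeta_i,\zeta_j\rangle|$ is bounded both by $2\beta(|i-j|)$ and by $(\mathbb E\|\zeta_i\|^2+\mathbb E\|\zeta_j\|^2)/2$. Hence

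$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^2\le m\Big(e+2\sum_{k=1}^{m}\min\{e,2\beta(k)\}\Big).$$

Markov's inequality settles the case $\gamma\ge1$.

For $\gamma<1$, cut the sample into blocks of length $L=\lceil(2\beta_0m/\delta)^{1/(1+\gamma)}\rceil$, the last possibly shorter. Couple the odd blocks to independent ones, and likewise the even blocks. This fails with probability at most $(m/L)\beta(L)\le\delta/2$. A block of length $n\le L$ has a sum with second moment $\lesssim nL^{1-\gamma}$. Each of the two coupled sums thus has second moment $\lesssim mL^{1-\gamma}\lesssim m^{2-\tau}$. Markov's inequality finishes the proof. ■

Let $V(w)=m^{-\tau}w^{-b_p}$, multiplied by $\log m$ if $\gamma=1$. For $w\le1$ and $m\ge3$ we have $V(w)\ge1/m$.

*Proposition 10:* There is $c_\delta\in(0,1)$ such that, if $w\le1$ and $V(w)\le c_\delta w$, then with confidence $1-\delta$ every $f\in\mathcal H_K$ satisfies

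$$\|f\|_{\rho_X}^2+w\|f\|_K^2\le2\big(|f|_2^2+w\|f\|_K^2\big),\tag{6}$$

$$\Big|\frac1m\sum_i\xi_if(x_i)\Big|\lesssim\sqrt{V(w)}\,\big(|f|_2+\sqrt w\,\|f\|_K\big).\tag{7}$$

*Proof:* Put $k_x=\sqrt w\,(L_K+w)^{-1/2}K_x$. This map is bounded by $\kappa$ and has Hölder constant at most $\kappa_s$. By (3), (4) and $w\ge1/m$,

$$\frac1m\sum_i\mathbb E\|k_{x_i}\|_K^2\lesssim w^{1-p/2}+\frac1m\lesssim w^{1-p/2}.$$

Apply Lemma 9, after rescaling by constants, to $\xi_ik_{x_i}$ and to the centered Hilbert–Schmidt operators $k_{x_i}\otimes k_{x_i}-\mathbb E(k_{x_i}\otimes k_{x_i})$. Both averages have squared norm $\lesssim wV(w)$.

Next apply (3) to $x\mapsto\langle k_x,f\rangle_K^2$ with $\|f\|_K=1$. It shows that $m^{-1}\sum_i\mathbb E(k_{x_i}\otimes k_{x_i})$ differs from $\int k_x\otimes k_x\,d\rho_X$ by $O(1/m)$ in operator norm. Therefore

$$\big\|(L_K+w)^{-1/2}(L_{\mathbf x}-L_K)(L_K+w)^{-1/2}\big\|\lesssim\sqrt{\frac{V(w)}w}+\frac1{mw}.$$

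For small $c_\delta$ this norm is at most $1/2$, which gives (6). Finally,

$$\frac1m\sum_i\xi_if(x_i)=w^{-1/2}\Big\langle\frac1m\sum_i\xi_ik_{x_i},\,(L_K+w)^{1/2}f\Big\rangle_K,$$

and (7) follows from the Cauchy–Schwarz inequality and (6). ■

## IV. ESTIMATES FOR THE TOTAL ERROR

The number $r_q$ enters through an interpolation inequality.

*Lemma 11:* If $f=m^{-1}\sum_ig_iK_{x_i}$, then $\|f\|_K\le\kappa^{2r_q-1}|g|_q^{r_q}|f|_2^{1-r_q}$.

*Proof:* Let $q'$ be conjugate to $q$. The reproducing property and Hölder's inequality give

$$\|f\|_K^2=\frac1m\sum_ig_if(x_i)\le|g|_q|f|_{q'}\le|g|_q\,|f|_2^{2-2/q}\,(\kappa\|f\|_K)^{2/q-1}.$$

Since $3-2/q=1/r_q$, the claim follows. ■

*Proposition 12:* Let $r_q\le r\le1$, $0<w\le1$ and $v=w^{1+\nu(a-1)}$. Suppose $V(w)\le\min\{w^a,c_\delta w\}$, with $c_\delta$ sufficiently small. Then with confidence $1-2\delta$,

$$\|f_{z,\eta}-f_H\|_K^2\lesssim w^{a-1},\qquad\|f_{z,\eta}-f_\rho\|_{\rho_X}^2\lesssim w^a.$$

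*Proof:* Define $\mu$ by $w=\mu^{2r_q}$. Then $w\le\mu$, $w^a=\mu^{2r}$ and $\lambda=\mu^{2r+q(1-r)}$. We work on the event of Proposition 10 and treat the terms of (5) from right to left.

The spectral expansion gives $f_\mu=L_Kg_\mu$ with

$$\|g_\mu\|_{\rho_X}\lesssim\mu^{r-1},\qquad\|f_\mu-f_\rho\|_{\rho_X}\lesssim\mu^r,\qquad\|f_\mu-f_H\|_K\lesssim\mu^{r-1/2}.$$

Since $\|f_\mu\|_K\le\|f_H\|_K$, the $C^s$ norm of $(f_\mu-f_\rho)^2$ is bounded. By (3),

$$\mathbb E|f_\mu-f_\rho|_2^2\lesssim\mu^{2r}+1/m\lesssim\mu^{2r}.$$

Thus $|f_\mu-f_\rho|_2\lesssim\mu^r$ with confidence $1-\delta$.

Put $\varphi=(L_{\mathbf x}+\mu)^{-1}f_\mu$. By (6) and $w\le\mu$,

$$|\varphi|_2^2+\mu\|\varphi\|_K^2=\langle f_\mu,\varphi\rangle_K=\int g_\mu\varphi\,d\rho_X\lesssim\mu^{r-1}\big(|\varphi|_2^2+\mu\|\varphi\|_K^2\big)^{1/2}.$$

The function $f_0=L_{\mathbf x}\varphi=f_\mu-\mu\varphi$ has coefficient vector $g^0=(\varphi(x_i))_i$. Hence

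$$|g^0|_q\le|g^0|_2\lesssim\mu^{r-1},\qquad|f_0-f_\rho|_2\lesssim\mu^r,\qquad\|f_0-f_\mu\|_K\lesssim\mu^{r-1/2}.$$

Let $g=m\alpha^z$ and $\Delta=f_{z,\eta}-f_0$. Minimality in (1) yields

$$|f_{z,\eta}-f_\rho|_2^2+\lambda|g|_q^q\le|f_0-f_\rho|_2^2+\lambda|g^0|_q^q+\frac2m\sum_i\xi_i\Delta(x_i).$$

Write $U=\mu^{-r}|\Delta|_2$ and $W=\mu^{1-r}|g|_q$. Since $\sqrt w=\mu^{r_q}$, Lemma 11 gives

$$\sqrt w\,\|\Delta\|_K\lesssim\mu|g-g^0|_q+|\Delta|_2\lesssim\mu^r(1+U+W).\tag{8}$$

Combining these estimates with (7), we obtain

$$U^2+W^q\lesssim1+\sqrt{V(w)/w^a}\,(1+U+W).$$

For $q>1$ this implies $U+W\lesssim1$. For $q=1$ we have $a=1$, so the square root is at most $\sqrt{c_\delta}$, and the same conclusion holds once $c_\delta$ is small.

Now (8) gives $\|\Delta\|_K\lesssim\mu^{r-r_q}$. The other terms of (5) are $\lesssim\mu^{r-1/2}\le\mu^{r-r_q}$, which proves the first bound. The second follows by applying (6) to $f_{z,\eta}-f_\mu$. ■

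*Proof of Theorem 5:* For (ii), choose $w$ with $V(w)=w^a$. Since $a>1$, we have $V(w)/w\to0$, so Proposition 12 applies. It gives the bound $w^{a-1}=m^{-\theta_p}$, with the stated change when $\gamma=1$.

For (i), a source condition of order $r\ge r_q$ implies one of order $r_q$. Apply Proposition 12 with $a=1$, $p=2$ and $w=1/\log m$. Then $\|f_{z,\eta}\|_K$ is bounded in probability, and the $L^2_{\rho_X}$ error tends to zero in probability. Balls of $\mathcal H_K$ are compact in $C(X)$. On such a ball, convergence in $L^2_{\rho_X}$ therefore implies uniform convergence on $\operatorname{supp}\rho_X$. ■

## V. LOWER ESTIMATES FOR A FINITE DESIGN

From now on $q<2$, so $0<\nu\le1/2$. Suppose an input $u$ occurs with relative frequency $p_u>0$ and mean output $\bar y_u$. Splitting a coefficient equally among the repetitions of $u$ minimizes its penalty. Hence (1) is equivalent to minimizing

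$$J=\sum_up_u(f(u)-\bar y_u)^2+\lambda\sum_up_u^{1-q}|\alpha_u|^q,\qquad f=\sum_u\alpha_uK_u.\tag{9}$$

Let $F$ be a finite, possibly empty, set for which the $K_u$, $u\in F$, are linearly independent. Let $\Phi(x)$ be the projection of $K_x$ onto their orthogonal complement. As a function, $\Phi(x)$ vanishes on $F$. Let $D\ge\max\{1,\kappa\}$ satisfy

$$\sum_{u\in F}|c_u|\le D\max_F\Big|\sum_{u\in F}c_uK_u\Big|\quad\text{for all }(c_u).$$

We add a frequent point $B$ and a rare point $S$. The target will use only the centers $F\cup\{B\}$, but the estimator will prefer $S$.

*Lemma 13:* Let the distinct inputs be $F\cup\{B,S\}$. Let $h=\|\Phi(B)\|_K>0$, $A>0$, $0<w\le1$ and $Q\ge1$. Put $\ell=Qhw^{\nu-1/2}$ and $\sigma=hw^{(\nu-1)/2}$, and assume

$$\langle\Phi(B),\Phi(S)\rangle_K=h\ell,\qquad\|\Phi(S)\|_K\le\sigma.\tag{10}$$

Let $f^*=f_F+Ah^{-2}\Phi(B)$ with $f_F=\sum_Fc_uK_u$, and put $e_u=\bar y_u-f^*(u)$. Assume also

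$$\begin{gathered}p_u\ (u\in F),\ \ p_B,\ \ p_S/w\ \in[1/D,D],\qquad\sum_F|c_u|\le\frac A{Qh^2},\\\sum_up_ue_u^2\le\frac{A^2}{Q^2},\qquad t:=\frac{\lambda}{(A^{2\nu}h^2)^q}\in[Q^{-1},Q^{1/2}].\end{gathered}\tag{11}$$

If $Q\ge Q_0(D)$, the minimizer $f$ of (9) satisfies

$$f-f^*=\alpha_S\Phi(S)+R,\qquad\alpha_S\ge\frac A{2h\ell},\qquad\|R\|_K\le C(D)\frac Ah.$$

*Proof:* The constants below depend only on $D$. Consider the competitor $f_F+A\Phi(S)/(h\ell)$. It agrees with $f^*$ on $F\cup\{B\}$. Since $\ell\le\|\Phi(S)\|_K$, its difference from $f^*$ at $S$ lies between $0$ and

$$\frac{A\sigma^2}{h\ell}=\frac{A}{Q\sqrt w}.$$

Its coefficient at $S$ is $Aw^{1-1/q}/(Qh^2)$. Its coefficients on $F$ have absolute sum $\lesssim A/(Qh^2)$. As $\lambda=tA^{2-q}h^{2q}$, we get

$$\min J\lesssim A^2(Q^{-2}+tQ^{-q})\lesssim A^2t/Q.$$

The two parts of $J$ now give, for the minimizer,

$$\max_{F\cup\{B\}}|f-f^*|\lesssim AQ^{-1/4},\qquad|\alpha_B|h^2\lesssim AQ^{-1/q}.$$

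Write $f-f_F=\alpha_B\Phi(B)+\alpha_S\Phi(S)+\psi$, with $\psi\in\operatorname{span}\{K_u:u\in F\}$. On $F$ we have $\psi=f-f^*$, so $\|\psi\|_K\lesssim AQ^{-1/4}$. Evaluation at $B$ then gives

$$\alpha_Sh\ell=A\big(1+O(Q^{-1/4})\big).$$

Finally, $R=(\alpha_B-Ah^{-2})\Phi(B)+\psi$ has norm $\lesssim A/h$, because $h\le\kappa$. ■

Every nondegenerate kernel contains this configuration.

*Proposition 14:* Let $K$ be nondegenerate and let $F$ contain an interior point $x_0$. There are $c_0>0$ and $Q_0$, depending on $K,F,D$, with the following property. If

$$Q\ge Q_0,\qquad 0<h^2\le c_0w^{1-\nu},\qquad w^\nu\le c_0Q^{-4},\tag{12}$$

then there are distinct points $B,S\notin F$, with $\|\Phi(B)\|_K=h$, for which (11) implies

$$\|f_{z,\eta}-f^*\|_\infty\ge c_0\frac{Aw^{-\nu/2}}{Qh}.\tag{13}$$

*Proof:* For $\mathbf u$ in the plane of the first two coordinates,

$$\Phi(x_0+\mathbf u)=\Phi'\mathbf u+o(|\mathbf u|)\quad\text{in }\mathcal H_K,$$

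and $\Phi'$ is injective by Definition 3. All norms on its two-dimensional range are equivalent. Thus, for small $\mathbf u$,

$$\|\Phi(x_0+\mathbf u)\|_\infty\asymp\|\Phi(x_0+\mathbf u)\|_K\asymp|\mathbf u|.\tag{14}$$

By (12), $h\le\sigma\le\sqrt{c_0}$. Choose $B$ near $x_0$, in the first coordinate direction, with $\|\Phi(B)\|_K=h$. In the same plane take a circle about $x_0$ whose radius is a small fixed multiple of $\sigma$, so that $\|\Phi\|_K\le\sigma$ on it.

Consider the continuous function $x\mapsto\langle\Phi(x),\Phi(B)\rangle_K/h$ on this circle. For small $c_0$, the expansion shows that its values at the two points in the first coordinate direction have opposite signs and size $\asymp\sigma$. Also

$$\ell/\sigma=Qw^{\nu/2}\le\sqrt{c_0}/Q.$$

By the intermediate value theorem, the function equals $\ell$ at some point $S$ of the circle. This gives (10). We have $S\ne B$ because $\ell>h$, and $B,S\notin F$ because $\Phi(B),\Phi(S)\ne0$.

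Lemma 13 and (14) now give

$$\|f_{z,\eta}-f^*\|_\infty\ge\frac Ah\Big(c\,\frac\sigma\ell-C\Big).$$

Since $\sigma/\ell=w^{-\nu/2}/Q\ge Q$, this proves (13) for large $Q_0$ and small $c_0$. ■

We also need the regularity of the added term $f'=Ah^{-2}\Phi(B)$. Suppose each point of $F\cup\{B\}$ has $\rho_X$-mass at least $p_0$. The function $f'$ is a kernel expansion on these points with coefficients $O(Ah^{-2})$. Hence $\|L_K^{-1}f'\|_{\rho_X}\lesssim Ah^{-2}$, while $\|L_K^{-1/2}f'\|_{\rho_X}\le\|f'\|_K=A/h$. For $1/2\le r\le1$ and $h\le1$, Hölder's inequality in the spectral expansion gives

$$\|f'\|_K+\|L_K^{-r}f'\|_{\rho_X}\le C(D,p_0)\,Ah^{-2r}.\tag{15}$$

## VI. CONSTRUCTION OF THE EXAMPLES

In Theorems 6 and 8 we may increase $r$, so we assume there that $1/2\le r<r_q$.

*Proof of Theorem 6:* We use the classical gliding hump method. Outputs are the target value plus independent noise, uniform on $[-1,1]$. A *finite pair* consists of a finitely supported marginal and a target that is a kernel expansion on its support.

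**Claim.** Let $(\varrho,f_F)$ be a finite pair, $x_0$ an interior point, and $\epsilon,\delta\in(0,1/2)$. There are $m>1/\delta$ and a finite pair $(\varrho',f_F+f')$ such that:

(a) $\varrho'\ge(1-\epsilon)\varrho$ and $x_0\in\operatorname{supp}\varrho'$.

(b) $f'$ vanishes on $\operatorname{supp}\varrho$, and $\|f'\|_K+\|L_K^{-r}f'\|_{\rho_X}\le\delta$ for every marginal $\rho_X\ge\varrho'/2$.

(c) For $m$ samples from the new pair, $\|f_{z,\eta_m}-f_F-f'\|_\infty\ge1/\delta$ with probability at least $1-\delta$.

To prove the claim, put $F=\operatorname{supp}\varrho\cup\{x_0\}$. Recall that $v=v_m=\lambda_m^{1/q}\to0$.

*Case 1: $\inf_m mv_m>0$.* Set $Q=\log(1/v)$ and $w=Qv$. Determine $A$ and $h$ from

$$A=h^{2r}/Q,\qquad A^{2\nu}h^2=v.$$

Then $v$ and $w$ both equal $h^{2+4r\nu+o(1)}$. With $\chi=1-a>0$, direct substitution gives

$$\frac{h^2}{w^{1-\nu}}=h^{2\nu\chi+o(1)},\qquad\frac{vQ^2}{A^2}=h^{2\chi+o(1)},\qquad\frac{Aw^{-\nu/2}}{Qh}=h^{-(1+\nu)\chi+o(1)}.\tag{16}$$

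So (12) holds for large $m$. Take $B,S$ from Proposition 14, with $D$ large in terms of $\varrho$, $F$ and $\epsilon$. Put

$$f'=Ah^{-2}\Phi(B),\qquad\varrho'=(1-\epsilon)\varrho+\frac\epsilon2\big(\delta_{x_0}+(1-w)\delta_B+w\delta_S\big).$$

We check that (11) holds with probability tending to one.

- The frequency conditions follow from Chebyshev's inequality, since $mw\to\infty$.
- The coefficients of $f_F$ are fixed, while $A/(Qh^2)\to\infty$ because $r<1$.
- By (16), $\mathbb E\sum_up_ue_u^2\le(|F|+2)/m\lesssim v=o(A^2/Q^2)$.
- We have $t=1$.

Now (13) and (16) give (c) for large $m$. Property (b) follows from (15), since $Ah^{-2r}=1/Q\to0$.

*Case 2: $mv_m\to0$ along a subsequence.* Take $f'=0$ and

$$\varrho'=(1-\epsilon)\varrho+(\epsilon-n/m)\delta_{x_0}+(n/m)\delta_S.$$

The number of visits to $S$ converges in law to a Poisson variable with mean $n$. We can therefore fix $n$ and then $e_0>0$, both independent of $S$, with the following property. For large $m$, with probability at least $1-\delta/2$, the point $S$ is observed and its mean noise $e_S$ satisfies $|e_S|\ge e_0$. By (14), we can then fix $S\notin F$ so close to $x_0$ that

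$$e_0\|\Phi(S)\|_\infty/\|\Phi(S)\|_K^2>2/\delta.$$

The interpolant of the mean outputs on the fixed set $F\cup\{S\}$ has bounded coefficients. Along the subsequence, it follows that $\min J=O(\lambda m^{q-1})=o(1/m)$. Every $p_u$ is at least $1/m$, so the minimizer reproduces these mean outputs up to $o(1)$. The mean noise on $F$ tends to zero in probability. Hence, when $S$ is observed,

$$f_{z,\eta_m}-f_F=e_S\Phi(S)/\|\Phi(S)\|_K^2+o_P(1)\quad\text{in }C(X).$$

This gives (c) and proves the claim.

Start from a point mass with zero target and apply the claim repeatedly, letting $x_0$ run through a dense sequence. At step $k$ use

$$\delta_k=\frac{2^{-k}}{1+\kappa},\qquad\epsilon_k=\frac{2^{-k-1}}{\max\{1,m_1,\dots,m_{k-1}\}}.$$

By (a), the marginals $\varrho_k$ converge in total variation to a marginal $\rho_X$ with $\rho_X\ge\varrho_k/2$ for every $k$. It has full support. By (b), $f_\rho=\sum_kf_k'$ belongs to $\mathcal H_K$, satisfies the source condition, and is bounded by one. It is Lipschitz, as is every function in $\mathcal H_K$.

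Later increments vanish on $\operatorname{supp}\varrho_k$. The laws of $m_k$ samples under the final distribution and under the $k$-th pair thus differ in total variation by at most $m_k\sum_{j>k}\epsilon_j\le2^{-k}$. By (c),

$$P\{\|f_{z,\eta_{m_k}}\|_\infty<2^k-1\}\le2^{1-k}.$$

The Borel–Cantelli lemma completes the proof. ■

*Proof of Theorem 7:* Here $a>1$. Put $w_*=m^{-\tau/(a+b_0)}$, so that $w_*^{a-1}=m^{-\theta_0}$ and $mw_*\to\infty$. Fix an interior point $x_0$. We distinguish three ranges of $v$, with small constants $c_1$ and $v_0$ chosen below.

*Range 1: $v\le c_1w_*^{1+\nu(a-1)}$.* Fix $S\ne x_0$ and let $f_\rho=0$. Put $\epsilon=w_*$ if $\gamma\ge1$, and $\epsilon=m^{-\gamma/(\gamma+1)}$ otherwise. With $L=\lceil\epsilon^{-1/\gamma}\rceil$ we have, for large $m$,

$$\epsilon\le w_*,\qquad n:=\lfloor m/L\rfloor\epsilon\ge\frac14,\qquad\frac{\epsilon L}{mw_*^2}\asymp w_*^{a-1}.\tag{17}$$

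Divide time into independent blocks of length $L$, each active with probability $\epsilon$. In an active block all inputs equal $S$, and all outputs equal one common symmetric random sign. In an inactive block the samples are independent. Each is $S$ with a fresh random sign with probability $w_*$, and is $(x_0,0)$ otherwise.

The samples are identically distributed. We extend $\rho(\cdot|x)$ to $X$ as the law of a random sign times a Lipschitz amplitude. If $k\ge L$, then $\beta(k)=0$. If $k<L$, the past and the future are independent given that their common block, if any, is inactive. Thus $\beta(k)\le2\epsilon\le2k^{-\gamma}$.

The number of visits to $S$ has mean $\asymp mw_*$ and variance $\lesssim m\epsilon L+mw_*=o(m^2w_*^2)$. So $p_S\asymp w_*$ with probability tending to one.

By the Paley–Zygmund inequality, at least $n/2$ complete blocks are active with probability at least $1/20$. Given the inputs and the active blocks, $\sum_iy_i$ is a Rademacher sum. Its modulus is at least half its standard deviation with probability at least $3/16$. Hence, with probability bounded below, $p_S\asymp w_*$ and

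$$\bar y_S^{\,2}\gtrsim\frac{nL^2}{m^2w_*^2}\asymp w_*^{a-1}.$$

Comparison in (9) with the interpolant on $\{x_0,S\}$ gives

$$(f_{z,\eta}(S)-\bar y_S)^2\lesssim\lambda w_*^{-q}|\bar y_S|^q\lesssim c_1^q\,\bar y_S^{\,2}.$$

For small $c_1$ we conclude that $|f_{z,\eta}(S)|\ge|\bar y_S|/2$, as required.

*Range 2: $c_1w_*^{1+\nu(a-1)}\le v\le v_0$.* Apply Proposition 14 with $F=\{x_0\}$, $f_F=0$, a large fixed $D$, and $Q=Q_0$. Determine $w$, $h$ and $A$ from

$$h^2=c_0w^{1-\nu},\qquad A=h^{2r},\qquad A^{2\nu}h^2=v.$$

Then $v\asymp w^{1+\nu(a-1)}$. Thus $w\gtrsim w_*$, and (12) holds if $v_0$ is small.

Use noiseless i.i.d. samples with marginal $\frac12(\delta_{x_0}+(1-w)\delta_B+w\delta_S)$ and target $Ah^{-2}\Phi(B)$. By (15), the standard conditions hold with fixed constants. Since $mw\to\infty$, (11) holds with probability tending to one. By (13), the squared error is $\gtrsim w^{a-1}\gtrsim w_*^{a-1}$.

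*Range 3: $v\ge v_0$.* Take $\rho_X=\delta_{x_0}$, $f_\rho=K_{x_0}$ and no noise. The estimator is $\alpha K_{x_0}$, where $\alpha$ minimizes $K(x_0,x_0)^2(\alpha-1)^2+\lambda|\alpha|^q$. Since $\lambda\ge v_0^q$, the number $1-\alpha$ is bounded below by a positive constant. ■

*Proof of Theorem 8:* We place copies of the configuration of Lemma 13 in orthogonal subspaces, so that every small parameter is bad for one of them.

*The cells.* For each level $n\ge n_0$, with $n_0$ large, put

$$\Lambda=2^{n^{1/3}},\qquad Q=2^{n^{2/3}},\qquad w=\Lambda^22^{-n}.$$

A cell of level $n$ has points $B$, $S$ and possibly $T$. Within the cell, $S$ has probability $w$, $T$ has probability $4^{-n}$, and $B$ has the rest. Each point has a feature vector in $\mathbb R^2$, and the kernel is the inner product of features.

Given $A$ and $h$, define $\ell$ and $\sigma$ as in Lemma 13. Note that $\ell/\sigma=Qw^{\nu/2}\to0$. A *signal cell* gives $B,S,T$ the features

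$$(h,0),\qquad\big(\ell,\sqrt{\sigma^2-\ell^2}\big),\qquad(0,1).$$

Its target is $Ah^{-2}K_B$, and it has no noise. Level $n$ consists of the following cells.

(I) One signal cell without $T$, with $h^2=w^{1-\nu}$ and $A=Q^2\sqrt w$. Here $\sigma=1$.

(II) For each integer $j$ with $|j-n|\le n^{3/4}$, one signal cell with $T$, where $A=h^{2r}/Q$ and $A^{2\nu}h^2=2^{-j}$. The relations (16) hold with $v=2^{-j}$, so $\sigma\le1$.

(III) One cell with features $(0,0)$, $(0,1/Q)$, $(0,1)$ and target zero. Its only noise is at $S$ and is uniform on $[-1/\Lambda,1/\Lambda]$.

*The distribution and the kernel.* Give each cell total mass $1/\Lambda$, divide its features by $\Lambda$, and put different cells in orthogonal planes of $\ell^2$. The cells have total mass at most $1/2$. The remaining mass goes to one further point $o$, with an orthogonal unit feature and output $1$.

In each signal cell $A\le h^{2r}/Q$; for type (I) this follows from $a<1$. The argument for (15) bounds the kernel norm and the source norm of its target by $C\Lambda^3/Q$. These bounds are summable over all cells. So $f_\rho\in\mathcal H_K$, and the source condition holds.

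List the points in order of level, starting with $o$, and place the $i$-th at $1/i\in[0,1]$. Extend the features and the noise amplitudes by smooth $[0,1]$-valued bumps with disjoint supports of width $\asymp i^{-2}$. At level $n$ we have $i=O(n^2)$, whereas $1/\Lambda$ decays faster than every power of $n$. The feature map, and hence the kernel, is therefore $C^\infty$. The conditional distributions are Lipschitz in $x$, and $|y|\le1$.

*The sample.* By orthogonality, (9) splits over the cells. In one cell it takes the form (9) with the unscaled features, with frequencies multiplied by $\Lambda$, and with $v$ replaced by $\Lambda^3v$.

Let $2^n\le m<2^{n+1}$. Outside an event of probability $O(n2^{-n^{1/3}})$, the following statements hold.

- In every cell of level $n$, and in every cell of type (I) and lower level, the rescaled frequencies satisfy $p_B,\,p_S/w\in[1/2,2]$. This follows from Chebyshev's inequality.
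- No point $T$ of level $n$ is observed.
- In cell (III) of level $n$, $|\bar y_S|\ge\Lambda^{-3}$. Indeed, given at most $4\Lambda$ visits, $\bar y_S$ has density at most $2\Lambda^2$.

On this event we consider all $v>0$ at once. A fixed power of $\Lambda$ is smaller than $Q^{1/2}$ at high levels. So Lemma 13, with $F=\emptyset$ and $D=2$, applies to any of the signal cells just listed whenever $v$ is within a factor $4$ of its value $A^{2\nu}h^2$.

For type (I) at level $k$ this value is $\bar v_k=Q^{4\nu}w$, and the lemma gives $f_{z,\eta}(S)\ge Q/2-1$. Since $\bar v_k/\bar v_{k+1}\le2$, these cells cover all $v\in[\bar v_n,\bar v_{n_0}]$.

The cells of type (II) at level $n$ cover $2^{-n-n^{3/4}}\le v\le\bar v_n$. In the relevant one, $f_{z,\eta}(T)\ge A\sigma/(4h\ell)$, which tends to infinity by (16).

For $v\le2^{-n-n^{3/4}}$, comparison with the interpolant in cell (III) gives

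$$(f_{z,\eta}(S)-\bar y_S)^2\le(\Lambda^3vQ^2/p_S)^q|\bar y_S|^q\le\bar y_S^{\,2}/4$$

for large $n$. Thus $|f_{z,\eta}(T)|=Q|f_{z,\eta}(S)|\ge Q/(2\Lambda^3)$.

So for every $v\le\bar v_{n_0}$ there is a point of the support where $|f_{z,\eta}|\ge1$ and $|f_\rho|\le1/2$. For $v\ge\bar v_{n_0}$, the argument of Range 3 above gives $0\le f_{z,\eta}(o)\le1-c$, while $f_\rho(o)=1$. Both assertions of the theorem follow. ■

## VII. CONCLUSIONS

For $1\le q<2$ and every nondegenerate kernel, some prescribed parameter sequence makes (1) uniformly consistent on the support, for all problems of order $r$, if and only if $r\ge q/(3q-2)$. The same condition decides whether the kernel norm estimate used in [1] can be replaced by a bound of constant order as $\lambda\to0$. Polynomial mixing and exponential drift do not move the threshold.

Above the threshold, the penalty still affects the rate. For the Gaussian kernel in dimension at least two, independent samples, $r=1$ and $1<q<2$, the exact worst case exponent of the squared uniform error is $(2q-2)/(3q-2)$. It tends to zero as $q\to1$.

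Three questions remain open. We have not determined the exponent for $r>1$. The upper and lower exponents differ for kernels of finite smoothness when $\gamma>1$. Finally, Theorem 8 uses a constructed kernel, and we do not know whether it holds for the Gaussian kernel.
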